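\documentclass[11pt]{article}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\setlist[enumerate]{nosep}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\unsat}{\mathsf{unsat}}
\newcommand{\game}{\mathcal{G}}

\title{PSPACE-Completeness and Exponential Inapproximability\\ for the Data Validation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The precedence constraints of a scheduling instance are often overcautious, and an expert can be paid to check them. The Data Validation Problem (DVP) of Finnah, G\"onsch and Otto models this as adaptive probing, with budget $T$, of a transitive acyclic graph with $n$ vertices and $m$ edges. Tinguely and van der Heijden recently proved strong NP-hardness and, under a complexity hypothesis, subpolynomial hardness of approximation. They also gave a $2T/p_{\min}^T$-approximation, where $p_{\min}$ is the least non-zero success probability.

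We show that the exponential side of this gap is the right one, and that DVP is PSPACE-complete. Our lower bounds use only unit costs, one rewarded edge, and the probabilities $0$, $1/2$ and $1$. For every $\varepsilon>0$, even if the tasks are totally ordered, it is PSPACE-hard to decide whether the rewarded edge can be removed with probability at least $1-2^{-n^{1-\varepsilon}}$ or only with probability at most $2^{-n^{1-\varepsilon}}$. On general graphs, the same holds with $m$ in place of $n$. Hence no polynomial-time policy is a $2^{m^{1-\varepsilon}}$-approximation unless $\mathrm{PSPACE}=\mathrm{AM}$. Under the randomized Gap Exponential Time Hypothesis, the best ratio of a polynomial-time randomized policy for these costs, rewards and probabilities is $2^{\Theta(T)}$ on general graphs and $2^{\Theta(n)}$ on total orders.
\end{abstract}

\section{Introduction}

Scheduling algorithms take the precedence constraints between tasks as given. In applications, the recorded constraints may only reflect an order in which the tasks have been carried out before, and many of them could be dropped. Finding out which ones takes the time of an expert, and each answer affects which question is worth asking next. Finnah, G\"onsch and Otto~\cite{FGO25} formalized this task as the \emph{Data Validation Problem (DVP)}.

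An instance of DVP consists of a budget $T\in\NN_0$ and a transitive directed acyclic graph $G=(V,E)$ with $n$ vertices and $m$ edges. Every edge $e$ has a weight $w_e\in\NN_0$, a cost $\tau_e\in\NN_0$ and a rational success probability $p_e$. A \emph{policy}, which may be randomized, probes edges one at a time, each at most once, at total cost at most $T$. An edge $(u,v)$ may be probed only while it is the only $u$-$v$-path of the current graph, that is, while it belongs to the transitive reduction. A probe of $e$ succeeds with probability $p_e$, independently of everything else. In that case $e$ is removed and the policy earns $w_e$; otherwise $e$ stays for good. We write $\opt_T$ for the largest expected reward with budget $T$. A policy is an \emph{$\alpha$-approximation} if its expected reward is at least $\opt_T/\alpha$.

The worst-case study of DVP was begun by Tinguely and van der Heijden~\cite{TH26}. They show that DVP is strongly NP-hard and that, assuming the Almost-Exponential Time Hypothesis, it has no polynomial-time $2^{(\log n)^{1-\varepsilon}}$-approximation. On the algorithmic side, they give an $m$-approximation for unit costs and a single success probability, and a $2T/p_{\min}^T$-approximation for general probabilities, where $p_{\min}$ is the least non-zero $p_e$. Their hard instances are deterministic. This leaves open how much difficulty comes from the uncertainty of the answers, and in particular whether DVP has a policy with a polynomial approximation ratio.

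\subsection{Our results}

We call an instance \emph{elementary} if
\begin{enumerate}[label=(\roman*)]
\item $G$ has a unique source $s$ and a unique sink $t$, the edge $(s,t)$ has weight $1$, and all other edges have weight $0$;
\item every edge has cost $1$;
\item $p_e\in\{0,\frac12,1\}$ for every edge $e$, and every edge with $p_e=\frac12$ ends in $t$.
\end{enumerate}
For such an instance, $\opt_T$ is the largest probability of removing $(s,t)$ with $T$ probes. If the outcomes were known in advance, the instance could be solved by one minimum cut computation~\cite[Proposition~10]{TH26}. As they are not, it is hard to tell almost certain success from almost certain failure. This holds even if $G$ is a \emph{tournament}, that is, if the tasks are totally ordered.

\begin{theorem}\label{thm:pspace}
For every $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish elementary tournaments with
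\[
\opt_T\ge 1-2^{-n^{1-\varepsilon}}
\qquad\text{from those with}\qquad
\opt_T\le 2^{-n^{1-\varepsilon}}.
\]
For elementary instances on general graphs, the same holds with $m$ in place of $n$. Deciding whether $\opt_T$ is at least a given rational number is PSPACE-complete, both for DVP and for its restriction to elementary tournaments.
\end{theorem}

If we settle for NP-hardness, the exponent becomes linear, and the gap survives a small constant-factor increase of the budget.

\begin{theorem}\label{thm:linear}
There is a constant $\beta>0$ such that it is NP-hard to distinguish elementary tournaments with
\[
\opt_T\ge 1-2^{-\beta n}
\qquad\text{from those with}\qquad
\opt_{(1+\beta)T}\le 2^{-\beta n}.
\]
For elementary instances on general graphs, the same holds with $m$ in place of $n$.
\end{theorem}

These theorems concern the optimal value. A good policy can be easy to run even when its value is hard to compute, so we state the consequences for policies separately. Gap-ETH denotes the randomized Gap Exponential Time Hypothesis, recalled in Section~\ref{sec:games}. The equality $\mathrm{PSPACE}=\mathrm{AM}$ would collapse PSPACE to the second level of the polynomial hierarchy.

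\begin{corollary}\label{cor:policies}
Let $\varepsilon\in(0,1)$. On elementary tournaments, the following hold for randomized policies.
\begin{enumerate}[label=(\arabic*)]
\item\label{it:bpp} Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no polynomial-time policy is an $n^{O(1)}$-approximation.
\item\label{it:am} Unless $\mathrm{PSPACE}=\mathrm{AM}$, no polynomial-time policy is a $2^{n^{1-\varepsilon}}$-approximation. This remains true if the policy may be any polynomial-size circuit, chosen for the instance with unlimited computation.
\item\label{it:eth} Assuming Gap-ETH, there is $\beta'>0$ such that no polynomial-time policy is a $2^{\beta' n}$-approximation.
\end{enumerate}
For elementary instances on general graphs, $n$ can be replaced by $m$ or by $T$ in all three ratios.
\end{corollary}

On elementary instances, the guarantee $2T/p_{\min}^T$ of~\cite{TH26} is at most $2T\cdot2^T$. Under Gap-ETH, it is therefore optimal up to the constant in the exponent. The lower bound in terms of $n$ is matched in the same sense by a very simple policy.

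\begin{proposition}\label{prop:upper}
DVP has a randomized polynomial-time $m2^{n-2}$-approximation, for arbitrary weights, costs and probabilities.
\end{proposition}

The obstacle to proving hardness with one rewarded edge is that the policy only has to remove a cut. Cut functions are submodular: they can reward two choices for being made together, but they cannot penalize this. We obtain the missing penalty from the \emph{order} of two uncertain probes. If they are useful only together, the second is made only after the first has succeeded. A bonus on a probe is then worth more when that probe goes first, and only one of the two can go first (Lemma~\ref{lem:signs}). Next, the restriction to the transitive reduction lets us impose deadlines on probes, and so enforce the order of moves in an interactive proof (Lemma~\ref{lem:sound}). Finally, concentration turns a gap in the expected number of probes into an exponential gap in the probability of staying within the budget.

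\subsection{Related work}

To our knowledge, the bounds of~\cite{TH26} are the strongest previously published for DVP. We use their observation that removing an edge amounts to removing a cut. They also give an FPT algorithm in $T$ for deterministic tournaments with positive costs, but no hardness result for tournaments. Our instances use three different probabilities, so our lower bounds say nothing about their uniform case.

PSPACE-hardness of decision making under uncertainty goes back to Papadimitriou~\cite{Pap85}, who introduced stochastic satisfiability. Condon, Feigenbaum, Lund and Shor~\cite{CFLS97} used proof systems for PSPACE to show that this and other stochastic problems are hard to approximate. Papadimitriou, Pollner, Saberi and Wajc~\cite{PPSW21} deduced PSPACE-hardness within a constant factor for online stochastic matching. As in their reduction, we pay the player a bonus for accepting the moves of nature.

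In stochastic connectivity testing, edges are queried in any order until a path or a cut is found. Guo et al.~\cite{GLN23} study a version with a query limit and show that it is as hard as network reliability. The objective there is the expected number of queries, and the graph need not be transitive.

Our construction adapts the classical representation of selection problems as minimum cuts, due to Rhys~\cite{Rhy70} and Balinski~\cite{Bal70}. Since all costs are $1$ and all edges of a tournament are present, we have to encode the coefficients in the positions of the vertices.

\section{Toss games}\label{sec:games}

We first prove hardness for an intermediate problem that involves no graph. A \emph{toss game} $\game$ consists of a finite set $X$ of \emph{coins}, a \emph{round} $\rho(x)\in\NN$ for every coin, a strict partial order $\prec$ on $X$ such that $x\prec u$ implies $\rho(x)<\rho(u)$, and a \emph{payoff}
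\[
F(y)=\sum_{S\subseteq X,\ |S|\le2}f_S\,y_S,
\qquad\text{where } y\in\{0,1\}^X,\quad y_S\coloneqq\prod_{x\in S}y_x,\quad f_S\in\mathbb{Z}.
\]
Initially, every coin shows $0$. The player adaptively tosses coins, each at most once, and a tossed coin shows a fresh uniform bit. The player may stop at any time and receives $F(Y)$, where $Y$ is the vector of faces.

A strategy is \emph{legal} if it never tosses $x$ after $u$ when $x\prec u$. It is \emph{punctual} if it tosses coins in non-decreasing order of rounds. Let $\val^+(\game)$ and $\val^-(\game)$ be the largest expected payoffs of legal and of punctual strategies, respectively. Punctual strategies are legal, so $\val^-\le\val^+$. Private randomness increases neither value. We keep both notions because we can afford to enforce only $\prec$ when we construct sparse graphs.

The game is \emph{positive} if $f_S\ge0$ whenever $|S|=2$. For $q\in\NN$, it is \emph{$q$-bounded} if every coin $x$ satisfies $\rho(x)\le q$ and $\sum_{S\ni x}|f_S|\le q$, and is comparable under $\prec$ with fewer than $q$ other coins. In a $q$-bounded game, changing one face changes the payoff by at most $q$.

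We use Azuma's inequality: a sum of at most $N$ martingale differences, each of absolute value at most $D$, is at least $\lambda>0$ with probability at most $\exp(-\lambda^2/(2ND^2))$.

\begin{lemma}\label{lem:conc}
Consider a $q$-bounded game with $N$ coins, and let $\lambda>0$. Every legal strategy, randomized or not, satisfies $\pr(F(Y)\ge\val^++\lambda)\le\exp(-2\lambda^2/(Nq^2))$. Some punctual strategy satisfies $\pr(F(Y)\le\val^--\lambda)\le\exp(-2\lambda^2/(Nq^2))$.
\end{lemma}

\begin{proof}
A position records the tossed coins and their faces. Let $\Phi(P)$ be the largest expected payoff of legal play from position $P$. The legal moves depend only on which coins have been tossed. If two positions differ in a single face, any continuation from one can thus be copied from the other, and their values differ by at most $q$.

Suppose that a toss leads from $P$ to $P_0$ or $P_1$. Then $\Phi(P)\ge\frac12(\Phi(P_0)+\Phi(P_1))$. The value of the position actually reached, minus this average, is a martingale difference of absolute value at most $q/2$. When the player stops in position $P$, we have $F(Y)\le\Phi(P)$. Hence $F(Y)-\val^+$ is at most the sum of the martingale differences, and Azuma's inequality gives the first claim. For the second, define $\Phi$ by punctual play and always make an optimal move. Both inequalities then become equalities.
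\end{proof}

\paragraph{Stochastic formulas.}
A \emph{stochastic formula} $\varphi$ has $\mu$ clauses of three literals each, not necessarily distinct. Its variables are ordered, each occurs in some clause, and each is either \emph{chosen} or \emph{random}. The variables are set in order: chosen ones by a player who sees all earlier values, random ones uniformly. Let $\unsat(\varphi)$ be the least expected number of violated clauses.

\begin{proposition}\label{prop:known}
The following hardness results are known.
\begin{enumerate}[label=\roman*)]
\item\label{it:ip} \cite{Sha92}: It is PSPACE-hard to distinguish $\unsat(\varphi)=0$ from $\unsat(\varphi)\ge\frac12$.
\item\label{it:pcp} \cite{ALM98,PY91}: There are constants $\gamma>0$ and $d$ such that it is NP-hard to distinguish $\unsat(\varphi)=0$ from $\unsat(\varphi)\ge\gamma\mu$, when all variables are chosen and each occurs in at most $d$ clauses.
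\end{enumerate}
\end{proposition}

Part~\ref{it:ip} restates that PSPACE has public-coin interactive proofs with perfect completeness and soundness error $\frac12$. The prover's bits are chosen variables and the verifier's bits are random variables. The verdict is expressed in 3-CNF with one further chosen variable per gate, set at the end. We use Gap-ETH~\cite{Din16,MR17} in its standard bounded-occurrence form: for some constants $\gamma,d,c_0>0$, no randomized algorithm solves the problem in~\ref{it:pcp} in time $O(2^{c_0\mu})$.

\begin{lemma}\label{lem:formula}
Given a stochastic formula $\varphi$ and $L\in\NN$, we can construct in time polynomial in $\mu$ and $L$ a $q$-bounded toss game with between $\mu$ and $4L\mu$ coins, where $q$ is polynomial in $\mu$ and $L$, such that
\[
-\unsat(\varphi)-12\mu2^{-L}\ \le\ \val^-\ \le\ \val^+\ \le\ -\unsat(\varphi).
\]
If all variables are chosen and each occurs in at most $d$ clauses, then $q$ depends only on $d$ and $L$.
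\end{lemma}

\begin{proof}
For a clause $C$, let $\alpha_1,\alpha_2,\alpha_3$ indicate that its literals are false, so each $\alpha_i$ is $\xi$ or $1-\xi$ for a variable $\xi$. Following a standard quadratization (see~\cite{Ish11}), append a chosen variable $\omega_C$ to the end of the order, and let
\[
Q_C\coloneqq\alpha_1\alpha_2+\alpha_1\alpha_3+\alpha_2\alpha_3-\omega_C(\alpha_1+\alpha_2+\alpha_3-1).
\]
When $0,1,2,3$ literals are false, $Q_C$ equals $0,0,1,3$ if $\omega_C=0$, and $1,0,0,1$ if $\omega_C=1$. Its minimum over $\omega_C$ therefore indicates whether $C$ is violated.

Every random variable gets one coin and a round of its own. Every chosen variable gets $L$ coins, and each maximal run of consecutive chosen variables forms a round. Rounds are numbered in the order of the variables, and $x\prec u$ if and only if $\rho(x)<\rho(u)$. Let $\sigma_\xi$ be the sum of the faces of the coins of $\xi$, and let $d_\xi$ be the number of clauses containing $\xi$. Define
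\[
P_C\coloneqq Q_C(\sigma)+8L^2\sum_{\xi}\binom{\sigma_\xi}{2},
\qquad
F\coloneqq-\sum_CP_C+\sum_{\xi\text{ random}}d_\xi(2\sigma_\xi-1),
\]
where the sum in $P_C$ ranges over $\omega_C$ and the variables of $C$. After replacing $y_x^2$ by $y_x$, this is a payoff of the required form. The claims about size and $q$ are immediate; note that without random variables there is one round and $\prec$ is empty.

For the lower bound, follow an optimal strategy for $\varphi$ and choose each $\omega_C$ to minimize $Q_C$. Toss the coin of every random variable. To set a chosen variable to $0$, toss none of its coins. To set it to $1$, toss its coins until one shows $1$, and carry on as planned even if none does. This strategy is punctual, keeps all $\sigma_\xi$ in $\{0,1\}$, and gives the last sum in $F$ expectation $0$. Each $P_C$ has its intended value except with probability at most $4\cdot2^{-L}$, and it is never larger than $3$. The lower bound follows.

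For the upper bound, fix a legal strategy and let $\hat\xi\coloneqq\min\{\sigma_\xi,1\}$. We always have $Q_C(\sigma)\ge-3L^2-L(3L+1)\ge-7L^2$. So $P_C\ge1$ if some $\sigma_\xi$ in $P_C$ exceeds $1$, and $P_C=Q_C(\hat\xi)$ otherwise. Hence $\sum_CP_C$ is at least the number of clauses violated by $\hat\xi$.

We play on $\varphi$ by simulating the strategy. To set a chosen variable $\xi$, run the simulation until it stops or is about to toss a coin of a later round, and output $\hat\xi$. By legality, this value is final. Coins of chosen variables are simulated privately, and the coin of a random variable, if tossed, shows the value of that variable. The resulting assignment differs from $\hat\xi$ only in random variables whose coins are never tossed. For random $\xi$, the probability that its coin is not tossed is $-\EE[2\sigma_\xi-1]$. Therefore
\[
\unsat(\varphi)\le\EE\Big[\sum_CP_C\Big]-\sum_{\xi\text{ random}}d_\xi\,\EE[2\sigma_\xi-1]=-\EE[F(Y)].\qedhere
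\]
\end{proof}

\paragraph{Removing negative coefficients.}
Maximizing a positive payoff over $\{0,1\}^X$ is a minimum cut problem. For adaptive tossing, in contrast, positivity is no restriction.

\begin{lemma}\label{lem:signs}
Given a $q$-bounded game $\game$ with $N$ coins, we can construct in polynomial time a positive $20q^2$-bounded game $\game'$ with between $N$ and $(q+1)N$ coins such that $\val^-(\game')\ge\val^-(\game)$ and $\val^+(\game')\le\val^+(\game)$.
\end{lemma}

\begin{proof}
For every term $-h\,y_xy_{x'}$ of $F$ with $h>0$, add two new coins $u,u'$ in round $q+1$. Under $\prec$, they come after $x$, $x'$ and all predecessors of $x$ or $x'$, and are incomparable with all other coins. Replace the term by $h\Gamma$, where
\[
\Gamma\coloneqq12y_uy_{u'}-4(1-y_x)y_u-4(1-y_{x'})y_{u'}-2y_x-2y_{x'}.
\]
All quadratic coefficients of $\Gamma$ are positive. Every old coin lies in at most $q$ replaced terms, so there are at most $qN$ new coins. The sum $\sum_{S\ni x}|f_S|$ becomes at most $6q$ for old coins and $20q$ for new ones, and every coin is comparable with fewer than $q+2q^2$ others.

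Fix $y_x$ and $y_{x'}$, write $\alpha=1-y_x$ and $\alpha'=1-y_{x'}$, and consider the game on $u,u'$ alone with payoff $12y_uy_{u'}-4\alpha y_u-4\alpha'y_{u'}$. After tossing $u$ first, it is optimal to toss $u'$ exactly if $u$ shows $1$. This yields
\[
\tfrac12\big(-4\alpha+\tfrac12(12-4\alpha')\big)=3-2\alpha-\alpha'.
\]
Starting with $u'$ yields $3-\alpha-2\alpha'$. Both values are non-negative, so tossing nothing is no better. Their maximum is $3-\alpha-\alpha'-\alpha\alpha'=2y_x+2y_{x'}-y_xy_{x'}$. Thus, for fixed $y_x$ and $y_{x'}$,
\begin{equation}\label{eq:gadget}
\text{the largest achievable expectation of $\Gamma$ is }-y_xy_{x'}.
\end{equation}

Playing $\game$ punctually and then each pair of new coins optimally shows that $\val^-(\game')\ge\val^-(\game)$. Conversely, take a legal strategy for $\game'$ and a pair $u,u'$. Condition on the history up to the moment at which the strategy first decides to toss $u$ or $u'$, or stops. By legality, $Y_x$ and $Y_{x'}$ are final at this moment. From then on, the other coins only act as private randomness in the game on $u,u'$. So \eqref{eq:gadget} gives $\EE[\Gamma]\le-\EE[Y_xY_{x'}]$. Summing over all pairs, the expected payoff in $\game'$ is at most $\EE[F(Y)]$. The tosses of the old coins form a randomized legal strategy for $\game$, so $\EE[F(Y)]\le\val^+(\game)$.
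\end{proof}

\section{Hardness results}\label{sec:hardness}

For $U\subseteq V$, let $\delta^+(U)$ be the set of edges from $U$ to $V\setminus U$. Fix a topological order of $G$, and let the \emph{length} of an edge be the distance between its ends in that order. To \emph{sweep} $U$ is to probe the remaining edges of $\delta^+(U)$ in non-decreasing order of length, stopping at the first failure. The next claim is a form of~\cite[Proposition~10]{TH26}.

\begin{claim}\label{claim:sweep}
If no probe of an edge in $\delta^+(U)$ has failed so far, then every edge probed in the sweep of $U$ lies in the transitive reduction at that time.
\end{claim}

\begin{proof}
Any other path between the ends of the edge would contain a strictly shorter edge of $\delta^+(U)$, and all of those have been removed.
\end{proof}

\paragraph{The construction.}
Let $\game$ be a positive $q$-bounded game with $N$ coins, and let $H\in\NN$ be a scale to be fixed later. Put $M\coloneqq q^2H$ and $\ell\coloneqq5M$. We construct two elementary instances, a tournament and a sparse one, and analyze them together. We write $v<v'$, and say that $v$ is \emph{below} $v'$, if $(v,v')\in E$.

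Both graphs have vertex set $A\cup B\cup X\cup Z$. The set $A$ of \emph{anchors} consists of a chain $s=a_1<\dots<a_{8M}$ and of several \emph{blocks} of $qH$ vertices each. The set $B$ is a chain $b_1<\dots<b_\ell=t$ above all other vertices. The set $X$ consists of the coins. The set $Z$ contains a \emph{prize} $z_S$ for every $S\subseteq X$ with $|S|=1$, and for every $S$ with $|S|=2$ and $f_S>0$. For $v\in X\cup Z$, let $k(v)$ be the number of anchors below $v$. For prizes, we prescribe this number in \eqref{eq:positions}.

In the \emph{tournament}, there is a block $A_j$ for each $j\in\{1,\dots,q\}$. With $X_j$ the set of coins of round $j$, the order is
\[
a_1<\dots<a_{8M}<A_q<X_q<A_{q-1}<X_{q-1}<\dots<A_1<X_1<B,
\]
and each prize $z$ is inserted directly after $a_{k(z)}$. Ties are broken arbitrarily. Note that later rounds lie lower.

In the \emph{sparse instance}, there is a block $A_x$ for each coin $x$. The graph is the transitive closure of the two chains, the edges into $B$, and the relations
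\[
a_{8M}<A_x<x\ \ (x\in X),\qquad u<A_x\ \ (x\prec u),\qquad a_{k(z_S)}<z_S<x\ \ (x\in S).
\]
It is acyclic, and for coins $u,x$ we have $u<x$ if and only if $x\prec u$.

In both graphs, at most $q$ blocks lie below a coin $x$, so $8M\le k(x)\le9M$. We set
\begin{equation}\label{eq:positions}
k(z_{\{x\}})\coloneqq3\ell+Hf_{\{x\}}-k(x),
\qquad
k(z_S)\coloneqq\ell+Hf_S\quad\text{for }|S|=2.
\end{equation}
Since $H|f_S|\le M$ for $S\neq\emptyset$ and the game is positive, $\ell\le k(z)\le8M$ for every prize $z$. Both graphs have the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} The prize $z_S$ is below the coins of $S$, and no prize is above a coin.
\item\label{P2} If $x\prec u$, then at least $qH$ anchors $a$ satisfy $u<a<x$.
\item\label{P3} If $u<a<x$ for coins $u,x$ and an anchor $a$, then $\rho(x)<\rho(u)$.
\end{enumerate}

The following edges have probability $0$, and we call them \emph{permanent}: edges inside $A$, edges inside $B$, edges from a coin to an anchor, and the edges $(z_S,x)$ with $x\in S$. The edges $(x,t)$ with $x\in X$ have probability $\frac12$. All other edges have probability $1$. With unit costs and weight only on $(s,t)$, the instance is elementary. Let $J$ be the number of edges with both ends in $X\cup Z$. This number does not depend on $H$.

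\paragraph{The number of probes.}
Probing $(x,t)$ corresponds to tossing $x$. For a run of a policy, let $I_x$ indicate that $(x,t)$ is probed, let $Y_x$ indicate that it is removed, and put $\Xi\coloneqq\sum_{x\in X}(2Y_x-I_x)$. We compare the number of probes with
\begin{equation}\label{eq:kappa}
\kappa\coloneqq|A|\ell+\sum_{x\in X}\big(\ell I_x+k(x)(1-Y_x)\big)+\sum_{z_S\in Z}\big(\ell Y_S+k(z_S)(1-Y_S)\big).
\end{equation}
By \eqref{eq:positions}, we have $\sum_x(k(x)-2\ell)Y_x+\sum_{z_S}(k(z_S)-\ell)Y_S=H(F(Y)-f_\emptyset)$. Hence
\begin{equation}\label{eq:identity}
\kappa=K-HF(Y)-\ell\,\Xi,
\qquad\text{where }K\coloneqq|A|\ell+\sum_{v\in X\cup Z}k(v)+Hf_\emptyset.
\end{equation}

\begin{lemma}\label{lem:complete}
For every punctual strategy, there is a policy that probes $(x,t)$ exactly when the strategy tosses $x$ and, given an unlimited budget, always removes $(s,t)$ with at most $K-HF(Y)-\ell\,\Xi+J$ probes.
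\end{lemma}

\begin{proof}
When the strategy tosses $u$, the policy sweeps the set $U$ that consists of $u$, the anchors above $u$, and the coins $x>u$ for which $(x,t)$ has been removed. No permanent edge leaves $U$, because $U$ contains only coins and anchors, and contains every anchor above one of its vertices. The only remaining edge of probability $\frac12$ that leaves $U$ is $(u,t)$, and it is strictly the longest. By Claim~\ref{claim:sweep}, the sweep is valid and ends with the probe of $(u,t)$. Its outcome is passed to the strategy as the face of $u$.

When the strategy stops, the policy sweeps
\[
U^*\coloneqq A\cup\{x\in X:Y_x=1\}\cup\{z_S\in Z:Y_S=1\}.
\]
All remaining edges that leave $U^*$ have probability $1$, so this removes $(s,t)$.

The number $\kappa$ in \eqref{eq:kappa} counts the edges from $A$ to $V\setminus U^*$, together with the edges to $B$ from tossed coins and from prizes in $U^*$. By \eqref{eq:identity}, it suffices to show that every probed edge is one of these or lies inside $X\cup Z$. This is clear for the last sweep. In the sweep for a coin $u$, every probed edge starts in an anchor or a tossed coin, and by \ref{P1} it ends in $B\cup X$. So only an edge $(a,x)$ from an anchor $a>u$ to a coin $x\notin U$ needs attention. The coin $x$ shows $0$ at that time, and $\rho(x)<\rho(u)$ by \ref{P3}. The strategy is punctual and thus never tosses $x$ afterwards. Hence $x\notin U^*$.
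\end{proof}

\begin{lemma}\label{lem:sound}
Every policy can be coupled with a randomized legal strategy, with final faces $Y^\circ$, such that the policy makes at least $K-HF(Y^\circ)-\ell\,\Xi$ probes in every run in which it removes $(s,t)$.
\end{lemma}

\begin{proof}
Call a coin $x$ \emph{late} if $(x,t)$ is probed after $(u,t)$ for some $u$ with $x\prec u$. The strategy simulates the policy. It answers a probe of $(x,t)$ by tossing $x$ if $x$ is not late, and by a private random bit otherwise. This strategy is legal, and $Y^\circ$ arises from $Y$ by setting the late coins to $0$.

Consider a run that removes $(s,t)$. The final graph has no $s$-$t$-path. The edges from $s$ to the other anchors and from $B\setminus\{t\}$ to $t$ are permanent. This has three consequences, where $v\in X\cup Z$:
\begin{enumerate}[label=(\alph*)]
\item All $|A|\ell$ edges from $A$ to $B$ have been removed.
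\item If $(v,t)$ is still present, then all $k(v)$ edges from anchors to $v$ have been removed.
\item If $(v,t)$ has been probed, then so have all $\ell$ edges from $v$ to $B$, since $(v,t)$ was the only $v$-$t$-path when it was probed.
\end{enumerate}
For a coin $x$, (b) and (c) account for $\ell I_x+k(x)(1-Y_x)$ probes. For a prize $z_S$, one of them applies, which accounts for at least $\min\{\ell,k(z_S)\}=\ell$ probes. If $Y_S=0$, then for some $x\in S$ the path $(z_S,x,t)$ is present throughout the run. In that case $(z_S,t)$ is never probed, and (b) accounts for $k(z_S)$ probes. These edge sets are disjoint, so we have found at least $\kappa$ probes.

Now let $x$ be a late coin with $Y_x=1$, and let $u$ be a coin that makes it late. When $(u,t)$ was probed, $(x,t)$ was still present. For each anchor $a$ with $u<a<x$, the edge $(u,a)$ is permanent, so $(a,x)$ had been removed by then. By \ref{P2}, there are at least $qH$ such edges. We have not counted them yet, because $Y_x=1$.

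If there are $j$ late coins with $Y_x=1$, the policy therefore makes at least $\kappa+jqH$ probes. Since $F(Y)\le F(Y^\circ)+jq$, the lemma follows from \eqref{eq:identity}.
\end{proof}

\begin{proposition}\label{prop:reduction}
There is an absolute constant $c\in(0,1)$ with the following property. Given a positive $q$-bounded game with $N$ coins and a rational $\theta$, we can construct, in time polynomial in $q$ and the input size, an elementary tournament with $N\le n\le q^{10}N/c$ and an elementary instance with $N\le m\le q^{10}N/c$. Both have a budget $T\le m$ and, for $\eta\coloneqq2\exp(-cN/q^6)$, satisfy
\begin{align*}
\val^-\ge\theta+N/q\quad&\Longrightarrow\quad\opt_T\ge1-\eta,\\
\val^+\le\theta\quad&\Longrightarrow\quad\opt_{(1+c/q^{10})T}\le\eta.
\end{align*}
\end{proposition}

\begin{proof}
In the construction above, set
\[
\lambda\coloneqq\frac{N}{6q},\qquad H\coloneqq\lceil J/\lambda\rceil,\qquad T'\coloneqq\lfloor K-H(\theta+3\lambda)\rfloor,\qquad T\coloneqq\min\{\max\{T',0\},m\}.
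\]
We first bound the sizes, using $2N\le|X\cup Z|\le3qN$. In the tournament, $N^2\le J=O(q^2N^2)$. Thus $H=O(q^3N)$ and $n\le14M+3qN=O(q^5N)$. In the sparse instance, every vertex outside the two chains is below at most $2q$ coins and $2q$ blocks, and below no prize. Thus $N\le J\le6q^2N$ and $H=O(q^3)$, so that $n\le13M+qHN+3qN=O(q^5N)$ and
\[
m\le(13M+2q+2q^2H)\,n=O(q^{10}N).
\]
In both cases $m=O(q^{10}J)$. For small enough $c$, we get the stated sizes and $cm/q^{10}\le J\le H\lambda$.

Under any policy, $\Xi$ is a sum of at most $N$ martingale differences with values $\pm1$. Since $H\lambda/\ell=N/(30q^3)$, each of the events $\ell\,\Xi\ge H\lambda$ and $\ell\,\Xi\le-H\lambda$ has probability at most $\exp(-N/(1800q^6))$. The bound in Lemma~\ref{lem:conc} equals $\exp(-N/(18q^4))$. For $c\le1/1800$, both are at most $\eta/2$.

Suppose that $\val^-\ge\theta+N/q=\theta+6\lambda$. Apply Lemma~\ref{lem:complete} to the punctual strategy of Lemma~\ref{lem:conc}. With probability at least $1-\eta$, we have $F(Y)\ge\theta+5\lambda$ and $\ell\,\Xi\ge-H\lambda$. The number of probes is then at most $K-H(\theta+4\lambda)+J\le K-H(\theta+3\lambda)$. It is an integer and at most $m$, so it is at most $T$. Stopping the policy when the budget is exhausted gives $\opt_T\ge1-\eta$.

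Suppose that $\val^+\le\theta$. If $T=0$, there is nothing to prove. Otherwise, $(1+c/q^{10})T\le T'+H\lambda$. Take any policy with this budget and apply Lemma~\ref{lem:sound}. With probability at least $1-\eta$, we have $F(Y^\circ)<\theta+\lambda$ and $\ell\,\Xi<H\lambda$. In this event, a run that removes $(s,t)$ would make more than $K-H(\theta+2\lambda)\ge T'+H\lambda$ probes, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
Let $\varphi$ be as in part~\ref{it:ip} of Proposition~\ref{prop:known}. Apply Lemma~\ref{lem:formula} with $L=\lceil\log_2(48\mu)\rceil$, and then Lemma~\ref{lem:signs}. We obtain a positive game $\game_0$ with $N_0$ coins such that $\val^-(\game_0)\ge-\frac14$ if $\unsat(\varphi)=0$, and $\val^+(\game_0)\le-\frac12$ if $\unsat(\varphi)\ge\frac12$. Choose $q\ge\max\{4N_0,2/c^2\}$, polynomial in $\mu$, such that $\game_0$ is $q$-bounded.

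Let $\game$ consist of $R\coloneqq q^{\lceil17/\varepsilon\rceil}$ disjoint copies of $\game_0$. Coins keep their rounds, coins of different copies are incomparable, and the payoffs are added. This game is positive and $q$-bounded, and has $N=RN_0$ coins. Playing all copies round by round shows that $\val^-(\game)\ge R\,\val^-(\game_0)$. A legal strategy for $\game$ induces a randomized legal strategy on each copy, so $\val^+(\game)\le R\,\val^+(\game_0)$. Since $N/q\le R/4$, the two cases satisfy the two hypotheses of Proposition~\ref{prop:reduction} with $\theta=-R/2$.

Let $\nu\coloneqq n$ for the tournament and $\nu\coloneqq m$ for the sparse instance. We have $\nu\le q^{10}N/c$ and $\nu^\varepsilon\ge R^\varepsilon\ge q^{17}$, so
\[
\frac{cN}{q^6}\ge\frac{c^2\nu}{q^{16}}\ge c^2q\,\nu^{1-\varepsilon}\ge2\nu^{1-\varepsilon}.
\]
Hence $\eta\le2^{-\nu^{1-\varepsilon}}$. For fixed $\varepsilon$, the reduction takes polynomial time. This proves the hardness claims.

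It remains to compute $\opt_T$ in polynomial space for an arbitrary instance. We evaluate the Bellman recursion of~\cite{FGO25} depth-first: the value of a state is the maximum, over stopping and all permitted probes, of the expected immediate reward plus the expected value of the next state. The recursion has depth at most $m$. Every value is at most $\sum_ew_e$, and its denominator divides the product of the denominators of the $p_e$. So polynomial space suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\varphi$ be as in part~\ref{it:pcp} of Proposition~\ref{prop:known}. By taking disjoint copies, we may assume that $\mu$ exceeds any given constant. Apply Lemma~\ref{lem:formula} with $L=\lceil\log_2(24/\gamma)\rceil$, and then Lemma~\ref{lem:signs}. The resulting positive game has $N=\Theta(\mu)$ coins and is $q$-bounded for a constant $q$. It satisfies $\val^-\ge-\gamma\mu/2$ if $\unsat(\varphi)=0$, and $\val^+\le-\gamma\mu$ if $\unsat(\varphi)\ge\gamma\mu$.

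Increase the constant $q$ so that $N/q\le\gamma\mu/2$, and apply Proposition~\ref{prop:reduction} with $\theta=-\gamma\mu$. The tournament has $n=\Theta(\mu)$, the sparse instance has $m=\Theta(\mu)$, and $\eta=2^{-\Omega(\mu)}$. Any sufficiently small $\beta\le c/q^{10}$ satisfies the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:policies}]
We argue for tournaments. The argument for sparse instances is the same with $m$ in place of $n$, and the statements for $T$ follow because $T\le m$ in our instances. We may assume that $n$ is large. Call the instances with optimum close to $1$ \emph{yes-instances} and the others \emph{no-instances}. On a yes-instance, an $\alpha$-approximation removes $(s,t)$ with probability at least $1/(2\alpha)$.

For \ref{it:bpp} and \ref{it:eth}, simulate the policy $\lceil4\alpha\rceil$ times, and accept if some run removes $(s,t)$. A yes-instance is accepted with probability at least $1-e^{-2}$, and a no-instance with probability at most $\lceil4\alpha\rceil\opt_T$. For polynomial $\alpha$, this solves the problem of Theorem~\ref{thm:pspace} in randomized polynomial time, which gives \ref{it:bpp}. For \ref{it:eth}, use the reduction of Theorem~\ref{thm:linear} with the constants $\gamma,d$ of Gap-ETH, and let $\alpha=2^{\beta'n}$ with $\beta'\le\beta/2$. Since $n=\Theta(\mu)$, the test has bounded error and takes time $2^{O(\beta'\mu)}\mu^{O(1)}$. This contradicts Gap-ETH for small $\beta'$.

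For \ref{it:am}, the success probability may be too small to be observed, so we certify it instead. Represent a policy by a circuit that maps the history and a random string, drawn once, to the next probe. An invalid output is read as halting, so that every circuit defines a policy. A polynomial-time policy has such a circuit of polynomial size. A run is determined by the random string together with one uniform bit for each edge of probability $\frac12$. Membership in the set of bit strings that lead to the removal of $(s,t)$ can be tested in polynomial time.

Apply Theorem~\ref{thm:pspace} with $\varepsilon/2$, and suppose that every instance has a $2^{n^{1-\varepsilon}}$-approximation given by a circuit of some fixed polynomial size. On a yes-instance, Merlin sends such a circuit, and its set of successful strings has density at least $2^{-n^{1-\varepsilon}-1}$. On a no-instance, the density is at most $2^{-n^{1-\varepsilon/2}}$ for every circuit. The set lower bound protocol of Goldwasser and Sipser~\cite{GS86} distinguishes, in a constant number of public-coin rounds, an efficiently recognizable set of at least a given size from one of at most half that size. Constant-round public-coin protocols can be simulated in AM~\cite{Bab85}. Hence $\mathrm{PSPACE}=\mathrm{AM}$.
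\end{proof}

\section{The approximation algorithm}

The policy that matches our lower bound in terms of $n$ simply guesses a cut.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Choose an edge $e=(u,v)$ uniformly at random. Then choose $U$ uniformly among the $2^{n-2}$ vertex sets with $u\in U$ and $v\notin U$. If the total cost of $\delta^+(U)$ is at most $T$, sweep $U$. By Claim~\ref{claim:sweep}, this is a valid policy.

Let $r(U)\coloneqq\prod_{f\in\delta^+(U)}p_f$ if $\delta^+(U)$ has cost at most $T$, and $r(U)\coloneqq0$ otherwise. Let $r_e$ be the sum of $r(U)$ over all $U$ with $u\in U$ and $v\notin U$. Our policy removes $e$ with probability at least $r_e/(m2^{n-2})$.

If an arbitrary policy removes $e$, let $U$ be the set of vertices that are still reachable from $u$. Then $v\notin U$, and all edges of $\delta^+(U)$ have been probed successfully within the budget. For a fixed $U$, this has probability at most $r(U)$. By the union bound, the policy removes $e$ with probability at most $r_e$. So $\opt_T\le\sum_ew_er_e$, while our policy earns at least $\sum_ew_er_e/(m2^{n-2})$.
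\end{proof}

\end{document}
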